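# The optimum and the local message passing threshold of two-stage stochastic matching at large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage stochastic matching, part of a bipartite graph must be matched before one learns which of the remaining vertices are present. We solve this problem on sparse random graphs in a limit of large connectivity $c$, in which a fraction of order $1/c$ of the $N$ right-hand vertices is left for the second stage and each uncertain vertex is present with probability of order $1/\log c$. We prove one variational formula for the optimum and another for the best value that local algorithms can reach. The second value is approached by an explicit message passing algorithm. It cannot be exceeded by any algorithm, whatever its running time, whose output changes in $o(\sqrt N)$ places in root mean square when the neighborhood of one uncertain vertex is redrawn. Whenever the optimum leaves a positive fraction of the demand unserved, the two values differ and the near-optimal solutions have an overlap gap. Local algorithms are asymptotically optimal for deterministic matching, so this barrier is created by the uncertainty.

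## I. Introduction

Many allocation decisions have to be taken while part of the demand is known only statistically. Two-stage bipartite matching is a basic model of this situation. Some clients are matched to resources now, and the resources left over must serve a random set of later clients. The problem is NP-hard in the worst case [3], and approximation algorithms for it are known [3, 4].

Worst-case results say little about typical instances. Without uncertainty these are well understood. The size of a maximum matching in a sparse random graph is given by the cavity method [5–7], and local algorithms come arbitrarily close to it at every connectivity [8, 9].

Altarelli, Braunstein, Ramezanpour and Zecchina [1, 2] extended the cavity method to the two-stage problem. They average over the demand by passing surveys, and optimize the first stage with a further layer of Max Sum messages. Their algorithm performs well on random graphs, and they raise the question of whether replica symmetry breaking is absent in the ensemble they simulated. Behind it lies a broader question: does matching on random graphs remain solvable by message passing once the demand is uncertain?

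We show that for local message passing the answer is no, and we determine exactly how much is lost. We use random graphs with Poisson degrees, as in Ref. [1], but in a different range of parameters: the connectivity is large, the first stage uses most of the resources, and each later client is unlikely to appear. In this limit we compute the optimum and the best value attainable by stable algorithms, a class that includes message passing with a bounded number of iterations. To our knowledge neither quantity was previously known for a two-stage matching ensemble in which the two differ.

Geometric obstructions to local algorithms were introduced by Gamarnik and Sudan [10]. Sharp thresholds are known for independent sets at large degree [11, 12]. They are also known for mean-field spin glasses, through the branching construction of Huang and Sellke [13], whose bound carries over to constraint satisfaction problems in the Gaussian regime [14]. We borrow from Ref. [13] the use of many correlated copies of an instance. Our regime is not Gaussian, and our objective is itself the average of an optimization problem. We therefore order the output of the algorithm by means of a martingale and show that each block in this order obeys its own entropy constraint. For light demand the model reduces to a hitting set problem, which was studied with the cavity method in Ref. [15].

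Section II defines the problem and states the results. Section III treats the second stage and Section IV the first. Section V gives the message passing algorithm, and Section VI shows that no stable algorithm improves on it. Section VII compares the two thresholds.

## II. Problem definition

### A. The ensemble

The bipartite graph has left side $L_1\cup L_2$ and right side $R$. We call the vertices of $L_2$ *requests*. Fix $\kappa,\lambda,B>0$. For small $\delta>0$ put $\Lambda=\log(1/\delta)$ and, ignoring integer parts,

$$
|R|=N,\qquad n=\delta N,\qquad |L_1|=N-n,\qquad |L_2|=m=\frac{n\Lambda}{B},\qquad p=\frac{\lambda n}{m}.
$$

A left vertex $l$ and a right vertex $r$ are joined by $A_{lr}$ edges, where the $A_{lr}$ are independent Poisson variables of mean $\kappa/n$. The left connectivity is thus $c=\kappa/\delta$. We write $A$ for the $m\times N$ matrix whose rows are indexed by $L_2$.

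The whole graph is known in the first stage, when a matching $\mathbf x_1$ between $L_1$ and $R$ is chosen. Its *reserve* $F$ is the set of unmatched vertices of $R$, so $|F|\ge n$. Each request is then present independently with probability $p$, and the present requests are matched optimally into $F$.

Let $\bar\nu(F)$ be the expected size of this second matching, given the graph. The expected total size is $|L_1|+nW(\mathbf x_1)$, where

$$
W(\mathbf x_1)=\frac{\bar\nu(F)-(|F|-n)}{n}.
$$

The energy of Ref. [1], which is the expected number of present vertices left unmatched, equals $n(1+\lambda-2W)$. Deleting a vertex lowers a matching number by at most one, so

$$
W(\mathbf x_1)\le \bar\nu(F')/n\qquad\text{for every }F'\subset F\text{ with }|F'|=n. \tag{1}
$$

The parameter $\lambda$ is the load on the reserve, and $\kappa$ is the mean number of neighbors that a request has in a reserve chosen blindly. There are about $e^{n\Lambda}$ possible reserves, so $B$ is the entropy available per request.

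We always let $N\to\infty$ first and $\delta\to0$ afterwards. The notation $o(\cdot)$ and the phrase "with high probability" refer to $N\to\infty$ at fixed $\delta$. We write $o_\delta(1)$ for a term that vanishes in the double limit.

### B. Local and stable algorithms

An algorithm returns $\mathbf x_1$ as a function of the graph and of an independent random seed. Let $F$ be its reserve. Let $F^l$ be the reserve it returns, with the same seed, after row $l$ of $A$ is redrawn. We call the algorithm *stable* if

$$
\sum_{l\in L_2}\mathbb E\,|F\triangle F^l|^2=o(N^2). \tag{2}
$$

No restriction is placed on the running time.

An algorithm is *local with radius* $\rho$ if every vertex carries an independent seed and the decision on each edge depends only on the graph and the seeds within distance $\rho$. Redrawing row $l$ then affects only the balls of radius $\rho+2$ around $l$ in the old and new graphs. By comparison with a branching process, their sizes have second moments at most $C^{\rho+2}$, with $C$ independent of $N$. Local algorithms are therefore stable, even for radii up to a small constant times $\log N$. This covers the algorithms of Ref. [1], including noise and reinforcement, when they are run for that many parallel iterations and conflicts in the output are resolved locally.

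### C. Results

Write $D(\cdot\|\cdot)$ for relative entropy and $\mathrm{Poi}_\kappa$ for the Poisson law of mean $\kappa$. Set

$$
\psi(z)=z+(1-z)\log(1-z),\qquad h(u)=u\log u-u+1 .
$$

For positive weights $w=(w_1,\dots,w_K)$ with sum one and a law $\mu$ on $\mathbb N^K$, define

$$
\Psi(w,\mu)=\min_{z\in[0,1]^K}\Big\{\lambda\big(1-g_\mu(z)\big)+\sum_j w_j\psi(z_j)\Big\},
\qquad g_\mu(z)=\mathbb E_\mu\prod_j z_j^{X_j}. \tag{3}
$$

This function is concave in $\mu$ and $\lambda$-Lipschitz in total variation. For $K=1$ we denote it by $\Phi(\mu)$. The first threshold is

$$
W_{\rm opt}=\max\big\{\Phi(\pi):\ D(\pi\|\mathrm{Poi}_\kappa)\le B\big\}. \tag{4}
$$

The maximum exists because sublevel sets of relative entropy are compact.

A *schedule* consists of weights $w$, with $K$ arbitrary, and a random sequence $u_1,X_1,\dots,u_K,X_K$ such that for every $j$:

- $u_j$ is bounded and $u_j\ge1$;
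- given all preceding terms, $X_j$ is Poisson with mean $\kappa w_ju_j$;
- $\kappa\,\mathbb E\,h(u_j)\le B$.

The second threshold is

$$
W_{\rm alg}=\sup_{\text{schedules}}\Psi\big(w,\ \mathrm{law}(X_1,\dots,X_K)\big). \tag{5}
$$

Step $j$ costs relative entropy $\kappa w_j\mathbb Eh(u_j)$. So (4) limits only the total entropy spent, whereas (5) limits the rate of spending at every step.

**Theorem 1.** For every $\varepsilon>0$ and all sufficiently small $\delta$, with high probability
$$\big|\max_{\mathbf x_1}W(\mathbf x_1)-W_{\rm opt}\big|\le\varepsilon .$$

**Theorem 2.** For every $\varepsilon>0$ there is $\delta_0>0$ such that, for all $\delta<\delta_0$:

(a) some local algorithm, with radius independent of $N$, has $\liminf_N\mathbb EW\ge W_{\rm alg}-\varepsilon$;

(b) every stable algorithm has $\limsup_N\mathbb EW\le W_{\rm alg}+\varepsilon$.

Taking $z=0$ in (3) shows that $W_{\rm opt}\le\lambda$. Equality means that essentially all the demand is served. It holds exactly when $B\ge B_s$, where

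$$
B_s=\inf\{D(\pi\|\mathrm{Poi}_\kappa):\Phi(\pi)=\lambda\}.
$$

We shall see that $B_s$ is finite for $\lambda<1$ and infinite for $\lambda\ge1$.

**Theorem 3.**

(a) If $B\le B_s$, then $W_{\rm alg}<W_{\rm opt}$. For $\lambda<1$ there is also a nonempty interval $[B_s,B_a)$ on which $W_{\rm alg}<W_{\rm opt}=\lambda$.

(b) Let $B\le B_s$, $\varepsilon\in(0,1/2)$ and $J\in\mathbb N$. There is $\varepsilon'>0$ such that, for all small $\delta$, the following holds with high probability. Any two matchings with $W\ge W_{\rm opt}-\varepsilon'$ have reserves with $|F\cap F'|/n\notin[\varepsilon,1-\varepsilon]$. Moreover, there are $J$ such matchings whose pairwise overlaps $|F\cap F'|/n$ are all below $\varepsilon$.

Part (b) is the clustered geometry associated with one-step replica symmetry breaking. By part (a) and Theorems 1 and 2, at every sufficiently large fixed connectivity in this ensemble with $B\le B_s$, stable algorithms miss the minimum energy by an amount proportional to $N$.

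## III. Cavity solution of the second-stage problem

For $S\subset R$ let $X_l(S)=\sum_{r\in S}A_{lr}$. The *profile* of disjoint sets $S_1,\dots,S_d$ is the law of $(X_l(S_1),\dots,X_l(S_d))$ for a uniformly chosen $l\in L_2$. We show that (3), evaluated on a profile, bounds the value of every reserve and is attained by a random one.

Identify each present request with its set $T\subset F$ of neighbors, and call a request with one neighbor a *pin*. By Hall's theorem the number of unmatched requests is

$$
d=\max_{S\subset F}\{e(S)-|S|\},
$$

where $e(S)$ counts the requests contained in $S$. The maximized function is supermodular, so it has a smallest maximizer $S^-$ and a largest maximizer $S^+$. We use two standard facts.

- Adding a request $T$ raises $d$ by one if $T\subset S^+$, and leaves it unchanged otherwise.
- If $f_1,f_2$ are supermodular and $f_2-f_1$ is nondecreasing, the largest maximizer of $f_2$ contains that of $f_1$. In particular, $S^+$ grows when requests are added.

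We also need the conjugate function
$$\psi^*(\theta)=\max_{z\in[0,1]}\{\theta z-\psi(z)\}=\theta-1+e^{-\theta},\qquad\theta\ge0 .$$

### A. A bound for every reserve

**Lemma 1.** For every graph, and every partition of an $n$-set $F$ into sets of sizes $w_jn$ with profile $\mu$,
$$\bar\nu(F)/n\le\Psi(w,\mu)+\lambda p .$$

*Proof.* We use an adaptive interpolation in the spirit of Refs. [16, 17]. Replace each request by a Poisson number of copies with mean $p$. This changes $\bar\nu$ by at most $mp^2=\lambda np$.

Let $f(s,\theta)$ be the mean of $d$ when the rates $p$ are multiplied by $s\in[0,1]$ and a Poisson number of pins, of mean $\theta_r\ge0$, is added at each $r\in F$. Put
$$Q(y)=p\sum_l\prod_{r\in T_l}y_r .$$
We have $\partial f/\partial\theta_r=\mathbb P(r\in S^+)=:y_r$. The events $\{r\in S^+\}$ are increasing, so Harris' inequality gives

$$
\partial_sf=p\sum_l\mathbb P(T_l\subset S^+)\ge Q(y).
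$$

Fix $z\in[0,1]^F$. Write $Q(y)-Q(z)=b\cdot(y-z)$, where $b=\int_0^1\nabla Q(z+t(y-z))\,dt$. As a function of $(s,\theta)$, the vector $b$ is smooth, bounded and nonnegative.

Solve $d\theta/ds=-b$ backwards from $\theta(1)=0$. The solution stays nonnegative, and along it $\frac{d}{ds}(f-z\cdot\theta)\ge Q(z)$. Since $f(0,\theta)=\sum_r\psi^*(\theta_r)$,

$$
f(1,0)\ge Q(z)+\sum_r\big[\psi^*(\theta_r(0))-z_r\theta_r(0)\big]\ge Q(z)-\sum_r\psi(z_r).
$$

Take $z$ constant on each set of the partition. Then $Q(z)\ge\lambda n\,g_\mu(z)$, and the expected matching size is $\lambda n-f(1,0)$. ∎

### B. Random neighborhoods

For $K=1$ the next lemma follows from Theorem 3 of Ref. [7]. Related matching rates with several vertex types are computed in Ref. [18]. We need an arbitrary law $\mu$, and we prove the statement by a pinning argument of the kind used in Ref. [19].

**Lemma 2.** Let $F$ be split into classes $F_j$ of sizes $w_jn$, and let $\mu$ have finite mean. Suppose that each request independently draws $X\sim\mu$ and sends $X_j$ edges to independent uniform vertices of $F_j$. Then $\mathbb E\bar\nu(F)\ge n\Psi(w,\mu)-o(n)$.

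*Proof.* Up to an error $o(n)$, we may take the number of present requests to be Poisson with mean $\lambda n$. Add a Poisson number of uniform pins with mean $\sqrt n$. This can only raise $d$.

Adding a bounded number of further uniform pins changes the law of the system by $o(1)$ in total variation. It can only enlarge $S^+$, so it enlarges $S^+$ by $o(n)$ vertices in expectation. The same holds for pins that are uniform within prescribed classes, since their density is bounded.

Let $z_j=|S^+\cap F_j|/|F_j|$. A request lies in $S^-$ exactly when deleting it lowers $d$, that is, when it lies in the set $S^+$ of the remaining system. The Mecke formula therefore gives

$$
\mathbb E\,e(S^-)\le\lambda n\,\mathbb E g_\mu(z)+\sqrt n. \tag{6}
$$

We next bound $|S^-|$ from below. Fix $r\in F_j$. Delete $r$ and all requests containing it, and mark the quantities of this cavity system by a prime. Let $T_1,\dots,T_k$ be the deleted requests with $r$ removed. Their total size is bounded in probability, and their endpoints are independent and uniform within their classes.

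Let $Y$ count the $T_i$ contained in $S'^+$. Given the cavity system, $Y$ is Poisson. We make three observations.

(i) If $Y\ge2$, the set $S'^+\cup\{r\}$ beats every set that avoids $r$. Hence $r\in S^-$.

(ii) The set $S^+\setminus\{r\}$ is the largest maximizer of
$$e'(S)-|S|+\big(\#\{i:T_i\subset S\}-1\big)_+ .$$
It therefore lies between $S'^+$ and the largest maximizer obtained by pinning all endpoints of the $T_i$. Hence $\mathbb E|z_j-z_j'|=o(1)$.

(iii) If $r\in S^+$, then adding $T_1,\dots,T_k$ successively to the cavity system raises $d'$ at some step $i$. That $T_i$ lies in the largest maximizer obtained by pinning the endpoints of $T_1,\dots,T_{i-1}$. If also $Y=0$, then $T_i$ meets the part of this maximizer outside $S'^+$. This part has expected size $o(n)$ and does not depend on the endpoints of $T_i$. Hence $\mathbb P(r\in S^+,\,Y=0)=o(1)$.

Every Poisson variable satisfies $\mathbb P(Y\ge2)=\psi(\mathbb P(Y\ge1))$. Fix $a>0$ and let $\theta(y)=\min\{a,-\log(1-y)\}$, a bounded Lipschitz function. By (i) and the definition of $\psi^*$, and then by (ii) and (iii),

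$$
\begin{aligned}
\mathbb P(r\in S^-)&\ge\mathbb E\big[\theta(z'_j)\mathbf 1\{Y\ge1\}-\psi^*(\theta(z'_j))\big]\\
&\ge\mathbb E\big[\theta(z_j)\mathbf 1\{r\in S^+\}-\psi^*(\theta(z_j))\big]-o(1).
\end{aligned}
$$

By symmetry within $F_j$, the last indicator can be replaced by $z_j$. The right-hand side is then at least $\mathbb E\psi(z_j)-(a+1)e^{-a}-o(1)$.

Since $a$ is arbitrary, (6) and the identity $d=e(S^-)-|S^-|$ give

$$
\mathbb Ed\le n\,\mathbb E\Big[\lambda g_\mu(z)-\sum_jw_j\psi(z_j)\Big]+o(n)\le n\big(\lambda-\Psi(w,\mu)\big)+o(n). \qquad∎
$$

## IV. Solution of the first-stage problem

### A. Counting profiles

A *family* $\mathcal S$ is a list of disjoint subsets $S_i$ of $R$, called cells. We write $|\mathcal S|$ for their total size. Let $H(\mathcal S)$ be the relative entropy of the profile of $\mathcal S$ with respect to $\bigotimes_i\mathrm{Poi}_{\kappa|S_i|/n}$.

A family $\mathcal S'$ *extends* $\mathcal S$ if every cell of $\mathcal S$ is a union of cells of $\mathcal S'$. We write $\mathcal S\vee\mathcal T$ for the coarsest common extension supported on the union of the two families.

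By the chain rule, $H(\mathcal S')-H(\mathcal S)\ge0$ is a conditional relative entropy. Its reference kernel distributes the edges of each old cell independently and uniformly over that cell, and gives independent Poisson counts to the new cells outside $\mathcal S$.

In particular, suppose $\mathcal S'$ is obtained by adding one new cell $P$, and let $\varphi_l$ be any function of the $\mathcal S$-counts of row $l$. The variational formula for relative entropy gives

$$
\frac1m\sum_l\Big[X_l(P)\varphi_l-\frac{\kappa|P|}{n}(e^{\varphi_l}-1)\Big]\le H(\mathcal S')-H(\mathcal S). \tag{7}
$$

Let $A^1,\dots,A^J$ be independent copies of $A$. Denote by $H^{i,k}$ the function $H$ for the matrix that takes its first $k$ rows from $A$ and the others from $A^i$.

**Lemma 3.** Fix $J,d,\sigma$. With high probability, for every $0\le k\le m$ and every chain of successive extensions $\mathcal S_0,\dots,\mathcal S_J$ with at most $d$ cells and $|\mathcal S_J|\le\sigma n$,

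$$
\sum_{i=1}^J\big[H^{i,k}(\mathcal S_i)-H^{i,k}(\mathcal S_{i-1})\big]\le B\,\frac{|\mathcal S_J|}{n}+o_\delta(1).
$$

In particular, every family with at most $d$ cells and size at most $\sigma n$ satisfies

$$
H(\mathcal S)\le B|\mathcal S|/n+o_\delta(1). \tag{8}
$$

*Proof.* With high probability all row sums are at most $\log N$. This leaves $e^{o(N)}$ possible lists of profiles.

Fix $k$, a chain, and for each $i$ a profile of $\mathcal S_i$ in the $i$th matrix. Disclose the $\mathcal S_0$-counts of all rows of all the matrices, then the $\mathcal S_1$-counts, and so on. At step $i$ the rows of the $i$th matrix are refined independently according to the reference kernel. By the method of types, the conditional probability of the prescribed profile is at most
$$\exp\big\{-m\,[H^{i,k}(\mathcal S_i)-H^{i,k}(\mathcal S_{i-1})]\big\}.$$
These bounds multiply over $i$.

The number of chains with $|\mathcal S_J|=s$ is $O\big(\binom Ns d^s\big)\le e^{s\Lambda+Cn}$, with $C$ independent of $\delta$. Since $m=n\Lambda/B$, a union bound gives the claim with error $O(1/\Lambda)$. For (8), take $J=1$, $k=m$ and $\mathcal S_0$ empty. ∎

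### B. The variational problem

Let $\pi$ be a law with $I=D(\pi\|\mathrm{Poi}_\kappa)<\infty$. Its thinning $\pi_q$ is obtained by keeping each point independently with probability $q$. Put $I_q=D(\pi_q\|\mathrm{Poi}_{q\kappa})$.

**Lemma 4.**

(a) For all $q\in[0,1]$ we have $I_q\le qI-\min(q,1-q)\,(I-2I_{1/2})$. Moreover $I-2I_{1/2}\ge0$, with equality only if $\pi$ is Poisson.

(b) If $B\le B_s$, the maximizer $\pi^*$ in (4) is unique, has relative entropy exactly $B$, and is not Poisson.

*Proof.* (a) Distribute the points uniformly among $b$ boxes. The counts are exchangeable, and the first $i$ of them have relative entropy $I_{i/b}$ with respect to the product Poisson law. Conditioning on more coordinates increases a conditional relative entropy, so the increments of $i\mapsto I_{i/b}$ are nondecreasing. Thus $I_q$ is convex on the rationals. This gives the inequality there, and lower semicontinuity extends it to all $q$.

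The difference $I-2I_{1/2}$ is the mutual information between the two halves. If it vanishes, then $\phi(x)=g_\pi(1-x)$ satisfies $\phi(x+y)=\phi(x)\phi(y)$ for $x,y\in[0,1/2]$. Hence $\pi$ is Poisson.

(b) A law of finite relative entropy has finite mean. Since $\psi(1)=1$ and $\psi'(1)=\infty$, the point $z=1$ is never a minimizer in (3), and $\Phi(\pi)<1$.

For the point mass $\delta_M$ at $M$, we have $\Phi(\delta_M)\to\min(\lambda,1)$ as $M\to\infty$. If $\lambda<1$, the bound $\psi(z)\ge z^2/2$ shows that $\Phi(\delta_M)=\lambda$ for large $M$. This proves the assertions about $B_s$ made in Section II.

Suppose that a maximizer has relative entropy less than $B\le B_s$. Its value is then below $\min(\lambda,1)$. By concavity, mixing in a small amount of $\delta_M$ improves it, a contradiction. So every maximizer has relative entropy $B$. Strict convexity of relative entropy and concavity of $\Phi$ now give uniqueness.

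Finally, suppose $\pi^*=\mathrm{Poi}_{\kappa'}$. Then $\kappa'>\kappa$, since otherwise $\mathrm{Poi}_\kappa$ would be a maximizer. Choose $z_0<1$ such that $[z_0,1]$ contains no minimizer of (3), and choose $M$ with $z_0^M<1/2$.

Move mass $t$ from $M+1$ to $M$, and mass $t/2$ from $0$ to $1$. The relative entropy changes by $-\frac t2\log(\kappa'/\kappa)+O(t^2)$. The expression minimized in (3) changes by $\lambda t(1-z)(\frac12-z^M)$, which is nonnegative on $[0,z_0]$. For small $t$ we obtain a maximizer with relative entropy below $B$, again a contradiction. ∎

### C. The optimum

We first show that a prescribed reserve can be realized at negligible cost. Let $F$ be an $n$-set that is independent of the edges at $L_1$, and put $N'=N-n$.

Suppose every matching of $L_1$ into $R\setminus F$ misses at least $\delta^2N'$ vertices of $L_1$. By König's theorem there are sets on the two sides, of total size $N'+\delta^2N'$, with no edge between them. If the smaller has size $a$, then $a\ge\delta^2N'$. The larger has size at least $N'/2$, and its complement has size at most $a$. The probability of this event is at most

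$$
\sum_{a\ge\delta^2N'}2\,(eN'/a)^{2a}\,e^{-\kappa aN'/(2n)}=o(1) \tag{9}
$$

for small $\delta$. So with high probability some $\mathbf x_1$ has a reserve that contains $F$ and at most $\delta n$ other vertices. It satisfies $W(\mathbf x_1)\ge\bar\nu(F)/n-\delta$.

*Proof of Theorem 1.* Mixing with $\mathrm{Poi}_\kappa$ shows that $W_{\rm opt}$ is continuous in $B$. The upper bound therefore follows from (1), Lemma 1 and (8).

For the lower bound we combine a truncated second moment with concentration, following Frieze [20]. By mixing and truncation, it suffices to reach $\Phi(\pi)$ for a finitely supported $\pi$ with $I\le B$. For later use we look for $F$ inside a fixed subset of $R$ of size $N/J$, where $J$ is constant.

Let $f_q=\pi_q/\mathrm{Poi}_{q\kappa}$. These functions are bounded by $\max f_1$. For $|S|=qn$ put
$$\mathcal L_S=\prod_lf_q(X_l(S)).$$
If $S\subset F$ and $|F|=n$, then $\mathcal L_S$ is the conditional expectation of $\mathcal L_F$ given the columns in $S$. Fix $\varepsilon>0$ and $0<\zeta<\varepsilon^2/\lambda^2$. Let $\mathcal G_F$ be the event that

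$$
\bar\nu(F)\ge n(\Phi(\pi)-\varepsilon)\qquad\text{and}\qquad
\mathcal L_S\le e^{m(I_{|S|/n}+\zeta)}\quad\text{for all }S\subset F.
$$

Under the measure with density $\mathcal L_F$, the rows are distributed as in Lemma 2. Changing one row changes $\bar\nu$ by at most $p$. Lemma 2 and McDiarmid's inequality therefore show that the first condition holds with high probability.

Under the same measure, $\log\mathbb Ef_q^{\,t}\le tI_q+Ct^2$ for $0\le t\le1$, uniformly in $q$. Thus each $S$ violates the second condition with probability at most $e^{-c_0m}$, where $c_0>0$ is independent of $\delta$. There are only $2^n$ subsets, and $m/n$ is large. Hence $\mathbb E[\mathcal L_F\mathbf 1_{\mathcal G_F}]\ge1/2$ for small $\delta$ and large $N$.

Set $Z=\sum_F\mathcal L_F\mathbf 1_{\mathcal G_F}$. If $S=F\cap F'$ has size $s$, conditioning on its columns and applying Lemma 4(a) gives

$$
\mathbb E\big[\mathcal L_F\mathbf 1_{\mathcal G_F}\mathcal L_{F'}\mathbf 1_{\mathcal G_{F'}}\big]
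\le\mathbb E\big[\mathcal L_S^2\,\mathbf 1\{\mathcal L_S\le e^{m(I_{s/n}+\zeta)}\}\big]\le e^{s\Lambda+m\zeta}.
$$

The fraction of pairs with intersection of size $s$ is at most $2^n(J\delta)^s$. Therefore, for small $\delta$,

$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le4(n+1)(2J)^ne^{m\zeta}\le e^{2m\zeta}.
$$

It follows that $\max_F\bar\nu(F)\ge n(\Phi(\pi)-\varepsilon)$ with probability at least $e^{-2m\zeta}$.

By McDiarmid's inequality, this maximum deviates from its mean by $\varepsilon n$ with probability at most $2e^{-2m\varepsilon^2/\lambda^2}$, which is smaller. So the maximum is at least $n(\Phi(\pi)-3\varepsilon)$ with high probability. The maximizing set depends only on $A$, and (9) completes the proof. ∎

### D. Clustering

*Proof of Theorem 3(b).* The $J$ nearly disjoint reserves are obtained by applying the construction above to $J$ disjoint parts of $R$.

For the gap, (1) lets us shrink both reserves to size $n$ without changing their intersection. Let $q=|F\cap F'|/n$, and let $(X,Y,Y')$ have the profile of $(F\cap F',\,F\setminus F',\,F'\setminus F)$. Write $D(\cdot)$ for relative entropy with respect to the corresponding product Poisson law.

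If the claim fails, we can take $\varepsilon'\to0$ and $\delta\to0$ along instances that satisfy (8) and have $q\in[\varepsilon,1-\varepsilon]$. The profiles are tight. By lower semicontinuity, a limit satisfies

$$
D(X,Y)\le B,\qquad D(X,Y')\le B,\qquad D(X,Y,Y')\le(2-q)B .
$$

By Lemma 1, the laws of $X+Y$ and $X+Y'$ both maximize (4). They are thus equal to $\pi^*$, whose relative entropy is $B$.

Equality in the chain rule now forces $X$ to be a binomial thinning of $X+Y$. Hence $D(X)=I_q<qB$ by Lemma 4. Conditional mutual information is nonnegative, so

$$
D(X,Y,Y')\ge D(X,Y)+D(X,Y')-D(X)>(2-q)B,
$$

a contradiction. ∎

## V. Message passing solution

Take a schedule that nearly attains (5). With a small probability $\zeta$, replace it by the schedule $u\equiv1$. This costs at most $\lambda\zeta$ and ensures that $\kappa\mathbb Eh(u_j)\le(1-\zeta)B$.

Each $r\in R$ chooses one of $K$ rounds uniformly at random. Round $j$ has three steps.

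1. Every request $l$ draws $u_{lj}$ from the conditional law of $u_j$ given its own history, and sends it to its neighbors.

2. Every $r$ assigned to this round joins the set $F_j$ with probability $\min\{1,Kw_j\delta\,\mathcal L_r\}$, where
$$
\mathcal L_r=\exp\Big(-\frac\kappa n\,\mathbb E\sum_l(u_{lj}-1)\Big)\prod_lu_{lj}^{A_{lr}} .
$$
The exponential factor is a deterministic constant.

3. Every request appends $X_l(F_j)$ to its history.

Finally, $L_1$ is matched into the complement of $F=\bigcup_jF_j$. For this we use the following result [8, 9]. For every $\varepsilon>0$ and every degree bound, some local algorithm of finite radius finds, in any graph obeying that bound, a matching whose expected size is within $\varepsilon$ per vertex of the maximum. Vertices of very large degree are discarded beforehand. The whole procedure has radius independent of $N$.

*Proof of Theorem 2(a).* We compare the selected columns with an ideal matrix that has classes of $w_jn$ columns and independent rows. Each ideal row follows the schedule, and its entries in class $j$ are conditionally independent Poisson variables of mean $\kappa u_j/n$. By Lemma 2, the ideal matrix has expected value at least $n\Psi-o(n)$, where $\Psi$ is the value of the schedule.

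We construct a coupling by induction on the rounds. In it, $|F_j|=(w_j+o_\delta(1))n$, and all but a fraction $o_\delta(1)$ of the rows have the same history and the same entries in the two matrices. These statements hold in probability, and missing columns are filled with zeros.

Suppose the coupling has been constructed before round $j$. Rows that agree draw the same $u_{lj}$, so
$$m^{-1}\sum_lh(u_{lj})=\mathbb Eh(u_j)+o_\delta(1).$$
The columns assigned to round $j$ have not been examined. They are independent, with law $\mathsf P=\bigotimes_l\mathrm{Poi}_{\kappa/n}$.

Let $\mathsf Q=\bigotimes_l\mathrm{Poi}_{\kappa u_{lj}/n}$. The $u_{lj}$ are bounded local functions, so the Efron–Stein inequality shows that $n^{-1}\sum_lu_{lj}$ has variance $O(1/N)$ at fixed $\delta$. Hence $\mathcal L_r=(1+o(1))\,d\mathsf Q/d\mathsf P$.

Under $\mathsf Q$, the variable $\log(d\mathsf Q/d\mathsf P)$ has variance $O(\Lambda)$ and mean

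$$
\frac\kappa n\sum_lh(u_{lj})\le(1-\zeta+o_\delta(1))\Lambda .
$$

Thus $Kw_j\delta\mathcal L_r\le1$ with $\mathsf Q$-probability $1-o_\delta(1)$. A column is therefore accepted with probability $Kw_j\delta(1+o_\delta(1))$, which gives the required size of $F_j$.

The accepted columns are independent. Their law is within $o_\delta(1)$ of $\mathsf Q$ in total variation, and has density at most $2$ with respect to $\mathsf Q$. Couple them to columns of law $\mathsf Q$. Couple these in turn to the ideal columns, so that they coincide on all rows that agreed before.

Column sums have second moment $O(\Lambda^2)$. By the Cauchy–Schwarz inequality, the unmatched or unsuccessfully coupled columns meet $o_\delta(1)\,n\Lambda=o_\delta(1)\,m$ rows. This completes the induction.

Each row affects $\bar\nu$ by at most $p=\lambda n/m$, so $\mathbb E\bar\nu(F)\ge n(\Psi-o_\delta(1))$. The set $F$ is independent of the edges at $L_1$. By (9) and the local matching algorithm, the last step leaves $o_\delta(1)\,n$ vertices of $L_1$ unmatched in expectation. Hence $\mathbb EW\ge\Psi-o_\delta(1)$. ∎

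## VI. The limit of stable algorithms

Fix a stable algorithm. Replace its reserve by the first $n$ elements of that reserve in a fixed order of $R$, and call the result $F$. This at most doubles the symmetric differences in (2). By (1) it suffices to bound $\bar\nu(F)$.

The algorithm need not build $F$ sequentially. We shall nevertheless find an order on $F$ in which its profile is, up to a small error, dominated by a schedule.

### A. Ordering the reserve

Let $\mathcal F_k$ be generated by the seed, the edges at $L_1$ and the first $k$ rows of $A$. Put
$$M_k(r)=\mathbb P(r\in F\mid\mathcal F_k),\qquad M_k(Z)=\sum_{r\in Z}M_k(r).$$
Since $\|M_k-M_{k-1}\|_1\le\mathbb E\big[|F\triangle F^k|\,\big|\,\mathcal F_k\big]$, stability gives

$$
\sum_k\mathbb E\|M_k-M_{k-1}\|_1^2=o(N^2). \tag{10}
$$

We can make this martingale start from the constant $\delta$. Relabel $R$ by an independent uniform permutation, and prepend $N$ steps that disclose the permutation one value at a time. Each new step changes $M$ by at most $2$ in $\ell^1$, so (10) persists. Each relabeled row is still independent of everything disclosed before it.

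By (10), the largest increment of $M$ is $o(n)$ in probability. Also, let $\tau$ be a stopping time, and let $Z$ be a set determined by $\mathcal F_\tau$ and by independent auxiliary randomness. Orthogonality of martingale increments gives

$$
|F\cap Z|=M_\tau(Z)+o(n)\quad\text{in probability}. \tag{11}
$$

Fix $K$ and a constant $\eta<1/2$, and take $\delta<\eta$. Say that $r$ is *announced* at the first time $k$ with $M_k(r)\ge\eta$. Let $C_k$ be the set announced by time $k$. Every vertex of $F$ is eventually announced, and Doob's inequality gives $\mathbb E|C_m|\le n/\eta$.

Sort $F$ by announcement time, breaking ties by index, and cut it into blocks $P_1,\dots,P_K$ of size $n/K$.

### B. A regular partition

The next lemma is an entropy increment argument, as in information-theoretic proofs of the regularity lemma [21], run over correlated copies of the instance. It produces a partition inside which further choices gain almost nothing, while new vertices can be added only within their entropy budget.

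**Lemma 5.** Fix $K,\eta,\zeta>0$, and take $\delta$ small and $N$ large. Let $\tau$ be a stopping time, and let $\mathcal P_0$ be an $\mathcal F_\tau$-measurable family with two cells and $\mathbb E|\mathcal P_0|\le n/\eta$.

Then $\mathcal P_0$ has an extension $\mathcal P$ with a bounded number of cells, determined by $\mathcal F_\tau$ and independent auxiliary randomness, with the following property. With probability at least $1-\zeta$, every family $\mathcal T$ with at most $K$ cells and $|\mathcal T|\le n$ satisfies

$$
H(\mathcal P\vee\mathcal T)-H(\mathcal P)\le B\,\frac{|\mathcal P\vee\mathcal T|-|\mathcal P|}{n}+\zeta . \tag{12}
$$

*Proof.* For $i=1,\dots,J$, form the matrix that keeps the rows disclosed by time $\tau$ and takes the remaining rows from $A^i$. Write $H^i$ for its function $H$. Define recursively

$$
\Delta_i=\max_{\mathcal T}\Big\{H^i(\mathcal P_{i-1}\vee\mathcal T)-H^i(\mathcal P_{i-1})-B\,\frac{|\mathcal P_{i-1}\vee\mathcal T|-|\mathcal P_{i-1}|}{n}\Big\},
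$$

and set $\mathcal P_i=\mathcal P_{i-1}\vee\mathcal T$ for a maximizing $\mathcal T$. The empty family shows that $\Delta_i\ge0$. Each $\mathcal P_i$ has at most $3(K+1)^J$ cells and size at most $|\mathcal P_0|+Jn$.

Lemma 3 holds for all $k$ simultaneously, so it applies at the stopping time. Outside an event of probability $1/(\eta\sigma)+o(1)$, we have $|\mathcal P_0|\le\sigma n$ and

$$
\sum_i\Delta_i\le B|\mathcal P_0|/n+o_\delta(1)\le B\sigma+1 .
$$

Choose $\sigma$ large and then $J$ large. Then some deterministic $i$ has $\mathbb P(\Delta_i>\zeta)\le\zeta$.

Given $\mathcal F_\tau$ and $A^1,\dots,A^{i-1}$, the $i$th matrix has the same conditional law as $A$. So $\mathcal P=\mathcal P_{i-1}$ has the required property. ∎

### C. The budget of one block

For a fixed instance, let $\langle\cdot\rangle$ denote the average over $l\in L_2$, and put $I_j=\mathbf 1\{X_l(P_j)\ge1\}$.

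**Lemma 6.** Fix $a,K,\varepsilon>0$. There are $\eta,\delta_0>0$, independent of the algorithm, such that for $\delta<\delta_0$ and large $N$ the following holds with probability at least $1-\varepsilon$. For every $j$ and every function $\varphi=\varphi(I_1,\dots,I_{j-1})$ with values in $[0,a]$,

$$
\Big\langle I_j\varphi-\frac\kappa K(e^\varphi-1)\Big\rangle\le\frac{B+\varepsilon}{K}. \tag{13}
$$

*Proof.* Fix $j$. At fixed $\delta$ the mean squared degree is bounded, so any set of $o(n)$ right vertices meets $o(m)$ rows. We may therefore discard $o(n)$ vertices from the blocks. This changes (13) by $o(1)$, uniformly in $\varphi$.

*Choosing the time.* Let $\tau$ be the first $k$ with $M_k(C_k)>(j-1)n/K$. The increments of $M$ are small, so $M_\tau(C_{\tau-1})\le(j-1)n/K+o(n)$. Applying (11) to $C_\tau$ and to $C_{\tau-1}$ gives

$$
|F\cap C_\tau|\ge\frac{(j-1)n}{K}-o(n),\qquad |F\cap C_{\tau-1}|\le\frac{(j-1)n}{K}+o(n).
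$$

Both intersections are initial segments of $F$. After discarding $o(n)$ vertices, the earlier blocks $\mathcal S=(P_1,\dots,P_{j-1})$ lie in $C_\tau$, and $P_j$ avoids $C_{\tau-1}$. Thus $M_{\tau-1}<\eta$ on $P_j$. After a further discard, $M_\tau<2\eta$ on $P_j$.

Apply Lemma 5 to the partition of $C_\tau$ into $\{M_\tau\ge2\eta\}$ and the rest. Call a cell of $\mathcal P$ *light* if $M_\tau<2\eta$ on it. By (11), after one more discard, the blocks occupy at most a fraction $2\eta$ of each light cell.

Split $P_j$ into the part $P_{\rm in}$ covered by $\mathcal P$ and the remainder $P_{\rm out}$. The set $P_{\rm in}$ lies in light cells. Define

$$
\Gamma(P)=\Big\langle\mathbf 1\{X_l(P)\ge1\}\varphi-\frac{\kappa|P|}{n}(e^\varphi-1)\Big\rangle-\frac{B|P|}{n}.
$$

Since $\varphi\ge0$, we have $\Gamma(P_j)\le\Gamma(P_{\rm in})+\Gamma(P_{\rm out})$.

*Vertices outside the partition.* The function $\varphi$ is determined by the counts of $\mathcal P\vee\mathcal S$, and $H(\mathcal P\vee\mathcal S)\ge H(\mathcal P)$. So (7) and (12), with $\mathcal T=(\mathcal S,P_{\rm out})$, give $\Gamma(P_{\rm out})\le\zeta$.

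*Vertices inside the partition.* Take $\mathcal T=(\mathcal S,P_{\rm in})$, which adds no new vertices to $\mathcal P$. Define a law $\mu^\circ$ as follows. Choose a uniform row, and assign each of its edges into a cell $Z$ of $\mathcal P$ independently to the cell $T$ of $\mathcal T$ with probability $|T\cap Z|/|Z|$. Let $\mu^\circ$ be the law of the resulting counts.

By (12) and Pinsker's inequality, the profile of $\mathcal T$ is within $\sqrt\zeta$ of $\mu^\circ$ in total variation. Writing $\Gamma^\circ$ for $\Gamma(P_{\rm in})$ computed under $\mu^\circ$, we obtain

$$
\Gamma(P_{\rm in})\le\Gamma^\circ+(a+\kappa e^a)\sqrt\zeta .
$$

The light cells have room for a much larger copy of $P_{\rm in}$. Construct random disjoint sets $\tilde P_1,\dots,\tilde P_{j-1},\tilde P$ by treating the vertices independently. A vertex of $Z$ joins $\tilde P_i$ with probability $|P_i\cap Z|/|Z|$, and joins $\tilde P$ with probability $|P_{\rm in}\cap Z|/(2\eta|Z|)$. These probabilities sum to at most one.

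Let $\tilde\varphi$ be $\varphi$ evaluated on the new earlier blocks. The sizes of the new sets concentrate around their means. Equations (7) and (8) apply to all such sets simultaneously, and give

$$
\Big\langle X_l(\tilde P)\tilde\varphi-\frac{\kappa|\tilde P|}{n}(e^{\tilde\varphi}-1)\Big\rangle-\frac{B|\tilde P|}{n}
\le\frac Bn\sum_{i<j}|\tilde P_i|+o_\delta(1)\le B+o_\delta(1).
$$

Now average over the random sets. All but $o(m)$ rows have no parallel edges. In such a row $\tilde\varphi$ has the law that $\varphi$ has in the construction of $\mu^\circ$. Summing over the edges of the row shows that the mean of $X_l(\tilde P)\tilde\varphi$ is $1/(2\eta)$ times the corresponding mean of $X_l(P_{\rm in})\varphi$.

The average of the left-hand side is therefore at least $\Gamma^\circ/(2\eta)-o(1)$. Hence $\Gamma^\circ\le2\eta B+o_\delta(1)$.

Altogether, with probability at least $1-\zeta-o(1)$ and simultaneously for all $\varphi$,

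$$
\Gamma(P_j)\le\zeta+(a+\kappa e^a)\sqrt\zeta+2\eta B+o_\delta(1).
$$

Take $\eta$ and $\zeta$ small, and use a union bound over $j$. All the terms $o_\delta(1)$ come from Lemma 3, so $\delta_0$ does not depend on the algorithm. ∎

### D. Recovering a schedule

*Proof of Theorem 2(b).* Fix an instance satisfying (8) and (13). Probabilities below refer to a uniform row. Put

$$
v_j=\frac K\kappa\,\mathbb P(I_j=1\mid I_1,\dots,I_{j-1}),\qquad
\hat v_j=\min\{e^a,\max(1,v_j)\}.
$$

Choosing $\varphi=\log\hat v_j$ in (13) gives

$$
\kappa\big\langle h(\hat v_j)+a(v_j-\hat v_j)_+\big\rangle\le B+\varepsilon .
$$

Using an independent coin, let $u_j=\hat v_j$ with probability $B/(B+\varepsilon)$, and $u_j=1$ otherwise.

Generate $I_1,\dots,I_K$ sequentially. At step $j$, also generate a Poisson variable $\hat X_j$ of mean $\kappa u_j/K$, coupled monotonically to $I_j$. Then $(u_j,\hat X_j)_j$ is a schedule with equal weights, and

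$$
\mathbb P(I_j>\hat X_j\text{ for some }j)\le\frac{B+\varepsilon}{a}+\frac{\kappa e^a\varepsilon}{B}+\frac{\kappa^2e^{2a}}{K}. \tag{14}
$$

The three terms come from the truncation, the coin, and the inequality $1-e^{-x}\ge x-x^2$.

It remains to control requests with two edges into the same block. Apply the variational formula for $H(P_j)$ to the function $(\log K)\mathbf 1\{X\ge2\}$. Together with (8), this gives

$$
\sum_j\mathbb P\big(X_l(P_j)\ge2\big)\le\frac{B+\kappa^2}{\log K}+o_\delta(1). \tag{15}
$$

Let $\mu$ be the profile of the blocks, and let $\beta$ be the sum of the right-hand sides of (14) and (15). For all $z\in[0,1]^K$,
$$g_\mu(z)\ge\mathbb E\prod_jz_j^{\hat X_j}-\beta .$$
Lemma 1 now yields

$$
\bar\nu(F)/n\le W_{\rm alg}+\lambda\beta+\lambda p .
$$

The remaining instances have probability at most $\varepsilon+o(1)$, and $W\le1$ on them. Choose $a$ large, then $K$ large, then $\varepsilon$ small, and finally $\delta$ small. ∎

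## VII. Comparison between the two thresholds

### A. The gap

*Proof of Theorem 3(a).* Given a schedule, split one step in two if necessary, keeping the same $u_j$, so that an initial group of steps has weight exactly $1/2$. Let $X$ and $Y$ be the total counts in the two halves.

Take relative entropies with respect to $\mathrm{Poi}_{\kappa/2}$. The chain rule, convexity and data processing give

$$
D(X)\le B/2,\qquad D(Y\mid X)\le B/2. \tag{16}
$$

Taking $z$ constant in (3) bounds the value of the schedule by $\Phi(\mathrm{law}(X+Y))$. In particular $W_{\rm alg}\le W_{\rm opt}$.

Suppose equality holds and $B\le B_s$. By tightness and lower semicontinuity, some pair satisfying (16) has $X+Y\sim\pi^*$. Since $\pi^*$ has relative entropy $B$, both inequalities in (16) are equalities, and $X$ is a binomial thinning of $X+Y$. Thus $I_{1/2}=I/2$ for $\pi^*$, contradicting Lemma 4.

Finally, mixing with the schedule $u\equiv1$ shows that, for $B'>B$,
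$$W_{\rm alg}(B')\le W_{\rm alg}(B)+\lambda(1-B/B').$$
So for $\lambda<1$ the strict inequality at $B_s$ persists on an interval to its right. ∎

### B. Light load

Both formulas become elementary as $\lambda\to0$. Every schedule has $\kappa\mathbb Eu_j\le B+2\kappa$, and $\psi(z)\ge z^2/2$. It follows that $1-\Psi/\lambda$ equals, up to a uniform error $O(\lambda)$, the probability $y$ that a request has no neighbor in the reserve. The same holds for $\Phi$.

For the optimum, $y_{\rm opt}$ is the smallest $y$ with

$$
y\log\frac{y}{e^{-\kappa}}+(1-y)\log\frac{1-y}{1-e^{-\kappa}}\le B .
$$

For a schedule, view step $j$ as a Poisson process of rate $\kappa u_j$ run for time $w_j$. By Jensen's inequality, the uncovered fraction satisfies
$$-y'\le\kappa y\,h^{-1}\big(B/(\kappa y)\big),$$
where $h^{-1}$ takes values in $[1,\infty)$. Equality is approached by taking short steps and spending the whole budget on uncovered requests. So $y_{\rm alg}$ solves

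$$
\int_{y_{\rm alg}}^1\frac{dy}{y\,h^{-1}\big(B/(\kappa y)\big)}=\kappa ,
$$

and equals zero if there is no solution.

As an example, take $B=-\log(1-e^{-\kappa})$, so that $y_{\rm opt}=0$. Since $h^{-1}(v)=1+O(\sqrt v)$ for small $v$, we find $y_{\rm alg}=e^{-\kappa}\big(1-O(\kappa^{-1/2})\big)$ for large $\kappa$. A reserve chosen without looking at $L_2$ has $y=e^{-\kappa}$. Here the statistical information is enough to remove the whole loss, yet stable algorithms recover only a vanishing fraction of it.

## VIII. Conclusion

In the large-connectivity limit of Section II, the optimum of two-stage stochastic matching and the best value of local message passing are governed by the same cavity functional under two different entropy constraints. The values differ whenever the optimum leaves a positive fraction of the demand unserved.

This is compatible with the close agreement between the two- and three-valued algorithms reported in Ref. [1]. In the notation of that paper, if $P^\pm$ solves the three-valued survey equations, then $(P^+_{l\to r},1-P^-_{r\to l})$ and $(1-P^-_{l\to r},P^+_{r\to l})$ both solve the two-valued equations. Direct substitution shows that the three-valued energy is the mean of their two energies. The two formulations therefore have the same minimum on every bipartite graph, whatever the geometry of the first-stage solutions.

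Our theorems do not settle the particular ensemble simulated in Ref. [1], which has $|L_2|=|R|=2|L_1|$ and probabilities uniform on $[0,1]$. Nor do they exclude efficient algorithms that violate the stability condition (2), such as reinforcement run for a number of iterations growing polynomially with $N$. Both questions remain open.

## References

[1] F. Altarelli, A. Braunstein, A. Ramezanpour and R. Zecchina, *Stochastic optimization by message passing*, arXiv:1108.6160.

[2] F. Altarelli, A. Braunstein, A. Ramezanpour and R. Zecchina, *Stochastic matching problem*, Phys. Rev. Lett. **106**, 190601 (2011).

[3] N. Kong and A. J. Schaefer, *A factor 1/2 approximation algorithm for two-stage stochastic matching problems*, Eur. J. Oper. Res. **172**, 740 (2006).

[4] T. Pollner, A. Saberi and A. Wikum, *Optimal rounding for two-stage bipartite matching*, arXiv:2510.20153.

[5] R. M. Karp and M. Sipser, *Maximum matchings in sparse random graphs*, Proc. FOCS (1981).

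[6] L. Zdeborová and M. Mézard, *The number of matchings in random graphs*, J. Stat. Mech. P05003 (2006).

[7] C. Bordenave, M. Lelarge and J. Salez, *Matchings on infinite graphs*, Probab. Theory Relat. Fields **157**, 183 (2013); arXiv:1102.0712.

[8] H. N. Nguyen and K. Onak, *Constant-time approximation algorithms via local improvements*, Proc. FOCS (2008).

[9] G. Elek and G. Lippner, *Borel oracles. An analytical approach to constant-time algorithms*, Proc. Amer. Math. Soc. **138**, 2939 (2010).

[10] D. Gamarnik and M. Sudan, *Limits of local algorithms over sparse random graphs*, Ann. Probab. **45**, 2353 (2017).

[11] M. Rahman and B. Virág, *Local algorithms for independent sets are half-optimal*, Ann. Probab. **45**, 1543 (2017).

[12] A. S. Wein, *Optimal low-degree hardness of maximum independent set*, Math. Stat. Learn. **4** (2022).

[13] B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, arXiv:2110.07847.

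[14] C. Jones, K. Marwaha, J. S. Sandhu and J. Shi, *Random Max-CSPs inherit algorithmic hardness from spin glasses*, Proc. ITCS (2023).

[15] M. Mézard and M. Tarzia, *Statistical mechanics of the hitting set problem*, Phys. Rev. E **76**, 041124 (2007).

[16] J. Barbier and N. Macris, *The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference*, Probab. Theory Relat. Fields **174**, 1133 (2019).

[17] J.-C. Mourrat, *Hamilton–Jacobi equations for mean-field disordered systems*, Ann. H. Lebesgue **4**, 453 (2021).

[18] T. Ameen, F. Sentenac and S. H. Yu, *Flexibility allocation in random bipartite matching markets: exact matching rates and dominance regimes*, arXiv:2604.02295.

[19] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich and M. Rolvien, *The rank of sparse random matrices*, Random Struct. Algorithms **62**, 68 (2023).

[20] A. M. Frieze, *On the independence number of random graphs*, Discrete Math. **81**, 171 (1990).

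[21] T. Tao, *Szemerédi's regularity lemma revisited*, Contrib. Discrete Math. **1**, 8 (2006).
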